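# Orientation Blindspots: Locating the Limits of Multi-Cellular Networks on Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-cellular networks (MCN) and their scalable version (SMCN) were introduced by Eitan et al. (2025) to recover topological information that message-passing misses. SMCN separates the cylinder from the Möbius strip and detects the homology of surfaces in $\mathbb R^3$. Whether it captures orientability and homology in general was left open. In the first part of the paper, we show that it captures neither, already in dimension two. We construct two closed connected cellular surfaces with 42 cells each, only one of them orientable, that no network on triples of cells can separate. The construction extends to every genus at least six and to every higher dimension. In the second part, we prove matching positive results. Quadruples of cells identify every closed connected cellular surface. For triangulated surfaces, pairs suffice: SMCN identifies all those whose vertex degrees are not constant, and one extra aggregation of quadratic cost identifies the rest. The order needed to recognize orientability is therefore exactly three for triangulated surfaces and exactly four for cellular surfaces.

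## 1 Introduction

Topological deep learning (TDL) designs networks whose inputs are complexes. Eitan et al. (2025) showed that its standard framework, higher-order message-passing (HOMP), is blind to orientability and homology. They proposed MCN, which stores features on tuples of cells and is fully expressive when the tuples may be arbitrarily long. They also proposed SMCN, which passes messages between pairs of cells.

Two of their results suggest that SMCN may already see the whole topology of a surface. It separates a cylinder from a Möbius strip (their Proposition 6.3). It also separates two surfaces with different homology whenever both embed in $\mathbb R^3$ (their Proposition 6.5). However, the first proof inspects the boundary, and the second excludes closed non-orientable surfaces. The authors leave the general case open. This leads to our question: *can a scalable multi-cellular network tell whether a closed surface is orientable, and if not, what order is required?*

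In the first part of the paper, we give a negative answer. The example is built on the edge graph of the octahedron. Attaching four cylinders gives an orientable surface, and attaching four Möbius strips gives a non-orientable one. The difference is a parity that no three cells reveal.

In the second part, we show that the answer depends on the cell structure. On triangulated surfaces, features on pairs of cells determine the entire triangulation.

**Our contributions.** (1) We prove that no third-order network determines the orientability or homology of closed connected surfaces. This covers SMCN and its PPGN variant. (2) In every dimension $d\ge3$, we give such examples whose cells are determined by their vertex sets. (3) We prove that SMCN is fully expressive on triangulated surfaces with non-constant vertex degree, and that a small extension is fully expressive on all triangulated surfaces. (4) We determine the exact order needed on triangulated and on cellular surfaces.

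## 2 Previous Work

**Expressivity of TDL.** Bodnar et al. (2021) introduced message-passing on regular cell complexes, and Eitan et al. (2025) studied which invariants it can see. Akbari et al. (2026) study higher-order tests on complexes through logic and pebble games. Predicting the orientability of triangulated manifolds is one of the tasks in the MANTRA benchmark (Ballester et al., 2025).

**Weisfeiler–Leman on surfaces.** The closest positive results concern graphs given with a rotation system. Grohe and Verbitsky (2006) distinguish these with five pebbles. De Santis et al. (2027) reduce this to four pebbles on vertices, or three on directed edges. A rotation system describes an oriented surface, so orientability does not arise there, and marking one directed edge removes all local symmetry. Their lower bound for three vertex pebbles uses two embeddings of the cube with different numbers of faces, which any model that receives the faces can separate. Our Proposition 5.1 adapts their word-tracing argument. In Theorem 5.2, a marked edge leaves four symmetric positions that must be followed together.

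**Parity constructions.** Our criterion is the argument of Cai, Fürer and Immerman (1992), in the bijective form of Hella (1996). Related systems of three-variable constraints appear in Fuhlbrück et al. (2021). The bound on equivariant layers follows Geerts (2020). We realize the constraints as manifolds using the reflection gluing of Davis and Januszkiewicz (1991). The new step is a cell structure in which the parity is orientability and no cell reveals too many bits.

## 3 Preliminaries

**Complexes.** A *cellular manifold* is a finite regular CW decomposition of a manifold. All manifolds in our statements are closed and connected, and inputs carry no cell features. Models receive the ranks of cells and the natural neighborhood functions: incidence, adjacency and co-adjacency. A complex is *vertex-determined* if $x$ is a face of $y$ whenever every vertex of $x$ is a vertex of $y$. It is then a combinatorial complex (CC) on its own vertex set. A class of models *separates* two complexes if one of its members gives them different outputs.

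**Definition 3.1 (Order).** A model has *order at most $k$* if it is computed from these inputs and the equality matrix, using tensors with at most $k$ cell indices. The allowed operations are pointwise maps, permuting indices, adding a dummy index, setting two indices equal, and permutation-invariant aggregation over an index.

By inclusion–exclusion, the equivariant linear layers of Maron et al. (2019a) are combinations of these operations. Hence, for $k\geq2$, an MCN whose spaces $\mathcal C^{\mathbf k}$ satisfy $\sum_rk_r\le k$ has order at most $k$. Conversely, such an MCN can simulate each operation on any finite set of inputs.

**SMCN.** SMCN adds subcomplex layers (SCL), which sum a feature $\mathbf h_{x,y}$ over the (co)adjacent cells in either index. They generalize the subgraph layers of Zhang et al. (2023). SCL updates have order three, as do the matrix products of PPGN (Maron et al., 2019b). So every version of SMCN in Eitan et al. (2025) has order at most three.

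An SCL update never changes the rank of an index. We write **SMCN⁺** for SMCN with the additional update
$$\mathbf h_{x,y}\ \longleftarrow\ \mathsf{MLP}\Big(\mathbf h_{x,y},\sum_{y'\text{ incident to }y}\mathbf h_{x,y'}\Big).$$
It has order three. On a triangulated surface with $N$ cells, the new update costs $O(N^2)$.

**Flags.** A *flag* of a surface is an incident triple of a vertex, an edge and a face. Its edge is called its *base*. For $i=0,1,2$, the move $s_i$ sends a flag to the unique other flag that differs from it only in rank $i$. Words in the moves act on the right, and the action is transitive. Cells are the orbits of pairs of moves. Consequently, if flags $f$ of $\mathcal X$ and $f'$ of $\mathcal X'$ are fixed by the same words, then $f\omega\mapsto f'\omega$ defines an isomorphism $\mathcal X\cong\mathcal X'$.

## 4 Expressivity Limitations of Third-Order Networks

### 4.1 A parity criterion for indistinguishability

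**Definition 4.1 (Parity pair).** Fix a system of equations over $\mathbb F_2$ in which each left-hand side is a sum of three variables, and any two equations share at most one variable. A *bag* is the empty set, a single variable, or the variable set of one equation. Fix a finite set of *names*, each with a rank and a bag, and a relation $\preceq$ on names.

A cell is a pair $(\pi,\alpha)$ of a name and an assignment to its bag. If the bag has three variables, $\alpha$ must satisfy their equation. The cell $(\pi,\alpha)$ is a face of $(\pi',\alpha')$ if $\pi\preceq\pi'$ and the assignments agree on common variables. Two complexes form a *parity pair* if they arise in this way from two choices of right-hand sides.

**Theorem 4.2 (Indistinguishability criterion).** No model of order at most three separates a parity pair.

The proof is in Appendix A.1.

### 4.2 Orientability and homology

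**Theorem 4.3 (Blindspots on surfaces).** For $g=4$ and every $g\ge6$, there is a parity pair of cellular surfaces $\mathcal X^0,\mathcal X^1$ such that $\mathcal X^0$ is orientable of genus $g$ and $\mathcal X^1$ is non-orientable. In particular, no model of order at most three separates them, although
$$H_1(\mathcal X^0)=\mathbb Z^{2g},\quad H_2(\mathcal X^0)=\mathbb Z,\qquad H_1(\mathcal X^1)=\mathbb Z^{2g-1}\oplus\mathbb Z/2,\quad H_2(\mathcal X^1)=0 .$$

*Proof sketch for $g=4$.* With indices modulo three, take the equations
$$a_i+a_{i+1}+b_i=0,\qquad b_0+b_1+b_2=\varepsilon .$$
Start with the octahedron graph, which has six vertices $v_i(a_i)$ and twelve edges $v_i(a_i)v_{i+1}(a_{i+1})$. For each of the four solutions $b$ of the last equation, add three edges $r_i(b)$ joining $v_i(0)$ to $v_i(1)$. Also add three quadrilaterals. The $i$-th is bounded by $r_i(b)$, $r_{i+1}(b)$ and the two octahedron edges with $a_i+a_{i+1}=b_i$.

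These quadrilaterals form a cylinder if $\varepsilon=0$ and a Möbius strip if $\varepsilon=1$. The result is a closed surface with 6 vertices, 24 edges and 12 faces. It is orientable exactly when $\varepsilon=0$. □

Thus Proposition 6.5 of Eitan et al. fails as soon as one of the two surfaces is not required to embed in $\mathbb R^3$.

These surfaces have parallel edges, as regular cell complexes may. To store them as CCs, give each cell of positive dimension a private node. Then represent a cell by its vertices together with the private nodes of all its faces, including itself. Giving each private node the bag of its cell shows that the encodings still form a parity pair. From dimension three onward, no auxiliary nodes are needed.

**Theorem 4.4 (Blindspots on vertex-determined manifolds).** For every $d\ge3$, there are vertex-determined cellular $d$-manifolds, one orientable and one non-orientable, that no model of order at most three separates. Their $d$-th homology groups are $\mathbb Z$ and $0$. For $d=3$, they have 24 vertices each.

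Both theorems are proved in Appendix A.2.

## 5 Full Expressivity on Surfaces

One more index removes the limitation of Theorem 4.3.

**Proposition 5.1 (Order four suffices).** MCN of order four separates any two non-isomorphic cellular surfaces.

For triangulations, scalable models are enough.

**Theorem 5.2 (Pairs suffice on triangulations).** Let $\mathcal X,\mathcal X'$ be non-isomorphic triangulated surfaces.

(a) If $\mathcal X$ has two vertices of different degrees, SMCN separates them.

(b) In all cases, SMCN⁺ separates them.

*Proof sketch.* Mark an edge and let its four flags walk along a word. The network sees the positions of all four walkers together, and may confuse them when they meet. If the features distinguish any two flags of the surface, it suffices to follow two walkers at a time, and SMCN can always do so. With four walkers, confusion requires their base edges to form a directed 4-cycle. It can then be resolved from a neighboring marked edge, unless both marks meet such cycles in the same way. In that case one word would move a flag while fixing two edges of its triangle, which is impossible. The network therefore learns which words fix a flag. □

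**Corollary 5.3 (Exact order).** The least order at which MCN separates every orientable surface from every non-orientable one is three for triangulated surfaces and four for cellular surfaces.

**Corollary 5.4 (Subdivision removes the blindspot).** SMCN applied to barycentric subdivisions separates any two non-homeomorphic cellular surfaces.

Subdivision increases the number of cells of a surface by only a constant factor. Proofs for this section are in Appendix B.

## 6 Conclusion

In the first part of the paper, we showed that SMCN and all other third-order networks fail to capture orientability and homology, in every dimension from two onward. In the second part, we showed that this bound is sharp on surfaces, and that pair features identify triangulated surfaces completely.

**Limitations and future work.** Our two-dimensional examples have parallel edges, and our higher-dimensional examples are not simplicial. We do not settle vertex-determined surfaces with non-triangular faces, or triangulated 3-manifolds. On triangulations of constant vertex degree, our proof uses SMCN⁺, and we do not know whether SMCN suffices. We do not address planarity. All results concern separation power and make no claim about training.

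---

Appendix A proves the results of Section 4, and Appendix B proves those of Section 5.

## A Expressivity Limitations of Third-Order Networks

### A.1 Proof of Theorem 4.2

The *pattern* of a tuple of cells records their names. For any two entries and each variable they share, it also records whether the values agree.

Take two tuples of length at most two with the same pattern, in the same complex or in different ones. We claim that there is a bijection $y\mapsto y'$ between the cells of their complexes such that appending $y$ and $y'$ again gives equal patterns.

For each variable occurring in the tuples, let its *shift* be the difference between its values in corresponding entries. This is well defined because the patterns agree. Fix a name. We extend the shifts to its bag so that adding them maps admissible assignments to admissible assignments.

- If the bag has at most one variable, any extension works.
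- If it has three variables and is the bag of an entry, the shifts of that entry work.
- Otherwise each entry shares at most one variable with it. At most two shifts are prescribed, and a remaining one is chosen to give the required sum.

Doing this for every name proves the claim.

Ranks, equality and incidence are functions of the pattern. By the claim, so are adjacency and co-adjacency, since each asserts the existence of a third cell. Every operation in Definition 3.1 preserves the property of being the same function of the pattern on both complexes. For aggregation this is the claim, and for the other operations it is immediate. The output has no indices, so it is the same on both complexes. □

### A.2 Proofs of Theorems 4.3 and 4.4

**The manifolds.** Let $A=\mathbb F_2^3$, with coordinates $a_n$ and basis vectors $e_n$ indexed modulo three. Put
$$t=(1,1,1),\qquad \rho_n=e_{n+2},\qquad b_n=a_n+a_{n+1}.$$
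Fix $k\ge3$, $m\ge1$ and a *height function* $h:\mathbb Z\to\mathbb Z$ with $|h(j+1)-h(j)|=1$ and $h(j+k)=h(j)+3m$.

For $d=2$, let $P=[0,1]$, with bottom $0$ and top $1$. For $d=3$, let $P$ be the half-disc $\{y^2+z^2\le1,\ z\ge0\}$, with the diameter as bottom and the semicircle as top. Let $O=\mathbb R\times P$, with first coordinate $x$. Its boundary is covered by labeled *mirrors*: the top, labeled $t$, and the sets $Q_j=[j,j+1]\times\text{bottom}$, labeled $\rho_{h(j)}$.

Let $A_p$ be the span of the labels of the mirrors containing $p$, and set
$$M=(O\times A)/\!\sim,\qquad (p,a)\sim(p,a')\iff a-a'\in A_p .$$
The labels at any point are linearly independent. Near a point on $r$ mirrors, $M$ is therefore made of $2^r$ orthants glued into $\mathbb R^d$. So $M$ is a manifold without boundary. It is connected because the labels span $A$. Every label has odd weight, so giving the copy $O\times\{a\}$ the sign $(-1)^{a_0+a_1+a_2}$ orients $M$.

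For $\varepsilon\in\{0,1\}$, let $\sigma_\varepsilon$ translate $x$ by $k$ and add $\varepsilon t$ to $a$. The quotient $\mathcal X^\varepsilon=M/\langle\sigma_\varepsilon\rangle$ is a closed connected manifold. Since $t$ has odd weight, it is orientable exactly when $\varepsilon=0$.

**The cells.** Cut $O$ along *walls*, given by $x=j$ for $d=2$ and by $x-y/2=j$ for $d=3$, where $j\in\mathbb Z$. The closed regions between consecutive walls are *slabs*. Subdivide the bottom by the walls and by the sets $Q_{j-1}\cap Q_j$. A *piece* is a wall, a slab, or a closed cell of this subdivision.

For a bottom piece $\pi$, let $A_\pi=A_p$ for $p$ in its relative interior. For a wall or slab, let $A_\pi=\langle t\rangle$. The closed cells of $M$ are the images of the sets $\pi\times(a+A_\pi)$.

For a bottom piece, the image is a copy of $\pi$. For a wall or slab, it consists of two copies of $\pi$ glued exactly along the top, because $t\in A_p$ only on the top. The top of $\pi$ is a ball of codimension one in $\pi$, lying in its boundary, so this image is also a ball. The interiors of these balls partition $M$, and their boundaries are unions of lower cells. Each piece has $x$-extent at most $2<k$, so each closed cell embeds in $\mathcal X^\varepsilon$. Thus $\mathcal X^\varepsilon$ is a cellular manifold.

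**The parity structure.** A coset of $A_\pi$ is specified by the values of the nonzero linear forms that vanish on $A_\pi$. They are as follows, where a bottom piece is listed under the smallest set that contains it.

| Piece | Forms |
|---|---|
| in $Q_j$, of height $n$ | $a_n,\ a_{n+1},\ b_n$ |
| in $Q_{j-1}\cap Q_j$, of heights $\{n-1,n\}$ | $a_n$ |
| in $Q_j\cap\text{top}$, of height $n$ | $b_n$ |
| in $Q_{j-1}\cap Q_j\cap\text{top}$ | none |
| wall or slab | $b_0,\ b_1,\ b_2$ |

The cell $(\pi,a)$ is a face of $(\pi',a')$ exactly when $\pi\subseteq\pi'$ and $a-a'\in A_\pi+A_{\pi'}$. The latter condition says that the forms common to both pieces take equal values.

Replace $a_n$ by $\bar a_{n\bmod 3m}=a_n+\varepsilon\lfloor n/3m\rfloor$. These values, and those of $b_0,b_1,b_2$, are invariant under $\sigma_\varepsilon$. The equations they satisfy are $b_0+b_1+b_2=0$ and
$$\bar a_n+\bar a_{n+1}+b_{n\bmod3}=\varepsilon\cdot\mathbf 1[n=3m-1],\qquad n\in\mathbb Z/3m .$$
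Any two share at most one variable. Taking the pieces modulo translation by $k$ as names shows that $\mathcal X^0,\mathcal X^1$ form a parity pair.

**Proof of Theorem 4.3.** For $d=2$ there are $2k$ vertices, $8k$ edges and $4k$ faces. The Euler characteristic is $-2k$, so $\mathcal X^0$ has genus $k+1$. A height function exists with $m=1$ for odd $k\ge3$, and with $m=2$ for even $k\ge6$. The homology groups follow from the classification of surfaces, and Theorem 4.2 applies. □

**Proof of Theorem 4.4.** Take $d=3$, $k=3$ and $h(j)=j$. The bottom vertices $(x,y)$ are the points $(j,0)$, carrying $a_j$; the points $(j+\frac12,\pm1)$, carrying $b_j$; and the points $(j,\pm1)$, carrying nothing. They give $3(2+4+2)=24$ vertices.

We check that the complexes are vertex-determined. Suppose that every vertex of a cell over $\pi$ is a vertex of a cell over $\pi'$. On each piece, $x-y/2$ ranges over an interval of length at most one. The period is three, so after a translation all vertices of $\pi$ lie in $\pi'$. The bottom of every piece is the convex hull of its vertices. Hence the bottom of $\pi$ lies in $\pi'$.

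If $\pi$ is a wall or slab, its cell contains two vertices over one point $(j,0)$. No bottom cell does, so $\pi'$ is also a wall or slab. In all cases, $\pi\subseteq\pi'$.

The two cells agree on every common form carried by a vertex of $\pi$. These forms span all the common forms. Indeed, a piece with forms $a_j,a_{j+1},b_j$ has a vertex carrying $b_j$ and a vertex carrying one of the other two. A piece with a single form has a vertex carrying it. A wall or slab has vertices carrying two different $b_j$. So the first cell is a face of the second.

For $d>3$, take the product with $d-3$ copies of a 3-cycle. This preserves vertex-determinedness and the orientability of each manifold. Adding the cell of the new factor to the name shows that the products form a parity pair. □

## B Full Expressivity on Surfaces

### B.1 Proof of Proposition 5.1

For a word $\omega$, a rank $r$, a cell $x$ and a flag $f$, let $h_{r,\omega}(x,f)$ indicate whether $x$ is the rank-$r$ cell of $f\omega$. Extended by zero on triples that are not flags, this is a tensor with four indices. For the empty word it is given by equality and incidence. Moreover,
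$$h_{r,s_i\omega}(x,f)=h_{r,\omega}(x,fs_i)=\sum_{f'}h_{r,\omega}(x,f')-h_{r,\omega}(x,f),$$
where $f'$ ranges over the two flags that agree with $f$ outside rank $i$. So order four computes all these tensors. Setting $x$ equal to the rank-$r$ cell of $f$ and multiplying over $r$ tests whether $f\omega=f$.

If the surfaces are not isomorphic, then for each pair of flags, one from each surface, some word fixes exactly one of them. The tests for these finitely many words give disjoint sets of flag features on the two surfaces. □

### B.2 Proof of Theorem 5.2(a)

Suppose SMCN does not separate $\mathcal X$ and $\mathcal X'$. They have equally many edges, so we may assume that neither is the tetrahedron. Write a flag as an ordered triangle $(u,v,w)$, with base $uv$. The moves $s_0,s_1,s_2$ send it to $(v,u,w)$, $(u,w,v)$ and $(u,v,z)$, where $uvz$ is the other triangle on $uv$. Let $\Phi_x$ be the set of four flags with base $x$.

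For edges $y,y'$, let $T(y,y')$ indicate that they are distinct edges of one triangle, and let $V(y,y')=|y\cap y'|$. Refine a coloring of pairs of edges jointly on both surfaces until it is stable in the following sense. The color $c(x,y)$ determines:

- the values $T(x,y)$, $V(x,y)$ and $c(y,x)$;
- the multisets of $c(x,y')$ over the $T$-neighbors of $y$, over the edges meeting $y$, and over all edges.

Each refinement step is an SCL or equivariant update on one-hot features, followed by an MLP on finitely many inputs. So SMCN computes $c$, and the same colors occur on both surfaces.

Call a matrix *visible* if its $(x,y)$ entry is a function of $c(x,y)$. Visibility is preserved by entrywise maps, transposition, row sums, and multiplication by $T$ or $V$ on either side. The color of a flag $f=(u,v,w)$ is $c(f)=c(uv,uw)$.

**Lemma B.1.** The color $c(f)$ determines $c(fs_0)$, $c(fs_1)$, $c(fs_2)$ and $\deg u$.

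*Proof.* For $s_1$, use transposition. On the four edges $uw,vw,uz,vz$, the relation $T$ contains the pairs $\{uw,vw\}$ and $\{uz,vz\}$. It contains $\{uw,uz\}$ only if $\deg u=3$, and $\{vw,vz\}$ only if $\deg v=3$. Both happen only in the tetrahedron. So $T$ induces a perfect matching or a path on these edges. In either case, the first two pairs are exactly the adjacent pairs with a member of degree one. This determines $c(uv,vw)=c(fs_0)$.

The only other one of these edges that meets $uw$ is $uz$, which gives $c(fs_2)$. Finally, the row sum of $V$ at an edge is the sum of the degrees of its endpoints. These sums for $uv,uw,vw$ determine $\deg u$. □

A *team* assigns to each edge $x$ a set $\Theta_x$ of flags $(u_i,v_i,w_i)$, called *walkers*. Its *marginals* are the matrices $m_{uv}(x,y)=\#\{i:u_iv_i=y\}$ and the analogous $m_{uw}$ and $m_{vw}$.

**Lemma B.2 (Following two walkers).** Suppose that $|\Theta_x|\le2$ for all $x$, and that the marginals are visible. Then the marginals of $\Theta\omega$ are visible for every word $\omega$. Moreover, whether $g\in\Phi_x$ belongs to $\Theta_x\omega$ is determined by $c(g)$.

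*Proof.* The moves $s_0,s_1$ permute the marginals, so consider $s_2$. We give one rule that computes $m_{uz}$ in every row $x$. The matrices
$$\mu=m_{uz}+m_{vz}=m_{uv}T-m_{uw}-m_{vw},\qquad \delta=(m_{uw}-m_{vw})V$$
are visible, and $\delta(y)=\#\{i:u_i\in y\}-\#\{i:v_i\in y\}$. With at most two walkers, $\delta(u_iz_i)\ge0\ge\delta(v_iz_i)$. Hence $m_{uz}=\mu$ where $\delta>0$, and $m_{uz}=0$ where $\delta<0$ or $\mu=0$. Where $\delta=0$ and $\mu=2$, we have $m_{uz}=1$.

Call the remaining edges, with $\delta=0$ and $\mu=1$, *undecided*. The row sum of $m_{uz}$ is $|\Theta_x|$, so we know how many undecided edges have the form $u_iz_i$. If all or none do, we are done.

Otherwise, say $u_1z_1$ is undecided. It contains $v_2$ but neither $u_2$ nor $z_2$. One of $v_1z_1$ and $v_2z_2$ is also undecided.

- If $v_1z_1$ is, it contains $u_2$ but not $v_2$. Then $v_2=u_1$ and $u_2=v_1$.
- If $v_2z_2$ is, it contains $u_1$. Since $u_1\ne z_2$, again $v_2=u_1$.

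If $u_2=v_1$, which $m_{uv}$ reveals, the walkers lie on opposite sides of one edge and $m_{uz}=m_{vw}$.

If $u_2\ne v_1$, the first case above shows that no walker has two undecided edges. So the undecided edges are $u_1z_1$ and $u_1z_2$. The base $u_1v_1$ is recognized by $\delta=-1$, since $\delta(u_2v_2)=1$. The edge $u_1z_1$ is a $T$-neighbor of this base and has $m_{uw}=0$. The edge $u_1z_2$ is such a neighbor only if $z_2=w_1$, and then it has $m_{uw}>0$. This completes the rule, and $m_{vz}=\mu-m_{uz}$.

For the last statement, two of the three labeled edges of a flag determine it. By pigeonhole, $g$ belongs to a set of at most two walkers exactly when all three marginals are positive on its corresponding edges. The colors of those edges are $c(x,x)$, $c(g)$ and $c(gs_0)$, all determined by $c(g)$. □

**Proposition B.3.** If $\mathcal X$ has two flags of different colors, then $\mathcal X\cong\mathcal X'$.

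*Proof.* By Lemma B.1, words act on flag colors. So the color classes in $\Phi_x$ correspond to the cosets of a subgroup of $\langle s_0,s_2\rangle\cong\mathbb F_2^2$, and have a common size. Call $x$ *thin* if this size is at most two.

If a triangle had two edges that are not thin, its six flags would have one color, fixed by all three moves. All flags of $\mathcal X$ would then have that color. So there is a flag $f$ such that $f$ and $fs_1$ both have thin bases.

Let $\Theta_x$ consist of the flags of color $c(f)$ in $\Phi_x$. Its marginals are visible by Lemma B.1. By Lemma B.2, $\Theta_x\omega\cap\Phi_x$ is a union of color classes, so either all walkers return to base $x$ or none do. The diagonal of the visible base marginal tells us which. Thus $c(f)$ determines whether $f\omega$ and $f$ have the same base.

Apply the same argument to $fs_1$ and the word $s_1\omega s_1$. Together, the two tests show that $c(f)$ determines whether $f\omega=f$. A flag of the same color in $\mathcal X'$ is therefore fixed by the same words. □

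Vertices of different degrees give flags of different colors by Lemma B.1. This proves part (a).

### B.3 Proof of Theorem 5.2(b)

Suppose SMCN⁺ does not separate the surfaces. Now let the second argument of $c(x,y)$ be any cell. Require also that $c(x,y)$ determine the rank of $y$ and the multiset of colors $c(x,y')$ of cells incident to $y$. Everything in Appendix B.2 still applies.

By Proposition B.3, we may assume that all flags of both surfaces have one color. Then all rows $c(x,\cdot)$ have the same color counts, and all vertices have the same degree $q$. If $q\le4$, Euler's formula shows that both surfaces are tetrahedra or both are octahedra. So assume $q\ge5$. Below, colors of cells are taken in a row $x$, and all case distinctions depend only on colors.

**Step 1: Types.** The *type* of a flag in row $x$ is the color of its triangle together with the ordered colors of its three edges. It determines the colors of the three vertices, since each edge color gives the multiset of its endpoint colors.

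The flags of one type form a team with visible marginals. Their number is the same in every row. It cannot be one or two: otherwise choose $\omega$ moving one of them into $\Phi_x$, and Lemma B.2 would split $\Phi_x$ by color. Also, the number of flags of this type with first vertex $p$ is $\frac12\sum_{y\ni p}(m_{uv}+m_{uw}-m_{vw})(y)$. It therefore depends only on the color of $p$, and the same holds for the other two positions.

Call a word $\omega$ *good* if membership in $\Phi_x\omega$ is determined by type, by the same rule for all $x$. Since $|\Phi_x\omega|=4$, this set then consists of exactly one type. Put
$$R_\omega(x,y)=\#\{f\in\Phi_x: f\omega\text{ has base }y\}.$$
If $\omega$ is good, then $R_\omega$ is visible, and $\omega s_0$ and $\omega s_1$ are good. The empty word is good.

It suffices to prove that every word is good. Indeed, $x$ has a color of its own in row $x$. So $R_\omega(x,x)$ is then $0$ or $4$, independently of $x$. A flag is fixed by $\omega$ exactly when this value is $4$ for both $\omega$ and $s_1\omega s_1$. All flags of both surfaces are then fixed by the same words, and $\mathcal X\cong\mathcal X'$.

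**Step 2: Crossing an edge.** Let $\alpha$ be good, and let $\Theta=\Phi_x\alpha$. Its bases form a color class $E$, and its triangles have a color $\tau$. Every edge in $E$ lies in triangles of colors $\tau$ and $\tau'$, for some fixed $\tau'$.

The set $\Psi=\Theta\cup\Theta s_0$ consists of all flags with base in $E$ and triangle color $\tau$. Hence $\Psi s_2$ consists of those with base in $E$ and triangle color $\tau'$. If $\Theta=\Theta s_0$, this shows that $\alpha s_2$ is good. It is also good if $u_i$ and $v_i$ have different colors, since the first vertex then selects $\Theta s_2$ within $\Psi s_2$.

Otherwise $\Theta\cap\Theta s_0=\emptyset$. The four arcs $u_i\to v_i$ lie in one vertex class $U$, with all in-degrees and out-degrees equal to $4/|U|$.

If $\tau=\tau'$, each base carries two walkers, one on each side, so $|E|=2$. All vertices of $U$ lie in equally many edges of $E$, so these two edges are disjoint. The walkers on each have opposite directions. Then $\Theta s_2=\Theta s_0$, and $\alpha s_2$ is good.

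If $\tau\ne\tau'$, the four bases are distinct. This forces $|U|=4$, and the arcs form a directed 4-cycle, numbered so that $v_i=u_{i+1}$. We will use twice that *four vertices cannot carry two edge-disjoint 4-cycles*.

In this last case, rotate each walker around $v_i$, starting in its own triangle, until it meets the next cycle edge. Each edge crossed on the way has an endpoint in $U$ and is not in $E$. Its class cannot be a second 4-cycle on $U$, so these crossings are good. All walkers therefore arrive after the same number $\theta$ of triangles, by the word
$$\gamma_\theta=s_0(s_1s_2)^{\theta-1}s_1 .$$
They all arrive in triangles of color $\tau$, or all in triangles of color $\tau'$. In the second case $\Theta\gamma_\theta=\Theta s_2$, so $\alpha s_2$ is good. In the first case $\gamma_\theta$ permutes $\Theta$ cyclically, and we call $\alpha$ *blocked with angle $\theta$*.

We have shown that $\alpha s_2$ is good unless $\alpha$ is blocked.

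**Step 3: Blocked words.** Let $\alpha$ be blocked. At each vertex of $U$, the cycle divides the star into a *near wedge* of $\theta$ triangles and a *far wedge* of $q-\theta$ triangles. Call the triangles $u_iv_iz_i$ of color $\tau'$ *far triangles*, with *apex* $z_i$ and *side edges* $u_iz_i$ and $v_iz_i$.

The apexes form one color class, and it is not $U$. Otherwise each far triangle would contain two cycle edges. There would be two far triangles, whose six corners would be spread evenly over four vertices.

The eight side edges are distinct. Otherwise $z_i=z_{i+1}$ for some $i$, so $q-\theta=2$. Then all apexes would coincide in a vertex of degree four.

Consequently, if $R_{\alpha s_2s_1}$ is visible, then $\alpha s_2$ is good. Indeed, this matrix marks the edges $u_iz_i$, and so selects $\Theta s_2$ within $\Psi s_2$.

**Step 4: Induction.** We induct on the number of letters $s_2$, and may assume that the word ends in $s_2$. Since $\Phi_x$ is invariant under $s_0$ and $s_2$, and $\langle s_0,s_1\rangle$ acts as $S_3$, it suffices to treat the words
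$$\omega_1=s_1s_2\nu=\alpha_1s_2,\qquad \omega_2=s_1s_0s_2\nu=\alpha_2s_2 .$$
Here $\nu,\alpha_1,\alpha_2$ have one fewer letter $s_2$, and $\alpha_2=s_1s_0s_1\alpha_1$.

Put $\eta_1=s_1$, $\eta_2=s_0s_1$ and $R_{ab}=R_{\omega_a\eta_b}$. Summing over the four $T$-neighbors in either index gives
$$R_{a1}+R_{a2}=R_{\alpha_a}T-R_{\alpha_a\eta_1}-R_{\alpha_a\eta_2},$$
$$R_{1b}+R_{2b}=TR_{\nu\eta_b}-R_{s_1\nu\eta_b}-R_{s_1s_0\nu\eta_b}.$$
By induction these sums are visible. So the set $B$ of colors on which $R_{ab}$ is non-constant is the same for all four matrices. If $B$ is empty, Steps 2 and 3 show that $\omega_1$ and $\omega_2$ are good.

Suppose that $B$ is not empty. Then both $\alpha_a$ are blocked, with vertex classes $U_a$ and angles $\theta_a$. For each $a$, every color in $B$ is a side-edge color. Conversely, the values of $R_{a1}$ on the two side edges of a far triangle sum to one. So if there are two side-edge colors, either both lie in $B$ or neither does. It follows that, in each row, $\alpha_1$ and $\alpha_2$ have the same eight side edges.

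We claim that $\theta_1=\theta_2$. The class $U_2$ is either $U_1$ or the apex class of $\alpha_1$.

- If $U_1=U_2$, the two cycles share an edge, and they are equal because they are color classes. The side edges lie strictly inside the far wedges, so the far wedges agree too.
- Otherwise the two families of far triangles are disjoint, and every side edge borders one triangle of each family. Around a vertex of $U_1$, the far wedge of $\alpha_1$ thus consists of a far triangle of $\alpha_1$, one of $\alpha_2$, and another of $\alpha_1$. So $q-\theta_1=3$, and symmetrically $q-\theta_2=3$.

Therefore one word $\gamma=\gamma_{\theta_1}$ permutes both $\Phi_x\alpha_1$ and $\Phi_x\alpha_2$, for every $x$.

Take any flag $f=(u,v,w)$, and put $\tilde f=f\alpha_1\gamma\alpha_1^{-1}$. The statement for $\alpha_1$ shows that $\tilde f$ has base $uv$. The statement for $\alpha_2$, applied to $fs_1s_0s_1=(w,v,u)$, shows that $\tilde fs_1s_0s_1$ has base $vw$. Hence $\tilde f=f$, so $\gamma$ fixes $f\alpha_1$. But $\gamma$ permutes the four walkers cyclically, a contradiction. So $B$ is empty, and every word is good. □

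### B.4 Proofs of the corollaries

**Corollary 5.3.** For cellular surfaces, combine Theorem 4.3 and Proposition 5.1. For triangulated surfaces, order three suffices by Theorem 5.2(b).

To see that order two fails, take a torus and a Klein bottle that are quotients of the equilateral tiling, with equal numbers of vertices and large injectivity radius. In both, every cell of a given rank has the same number of cells in each combination of natural relations to it. By induction over Definition 3.1, each feature with at most two indices depends only on ranks, equality and natural relations. So the outputs agree. □

**Corollary 5.4.** The subdivisions of non-homeomorphic surfaces are non-isomorphic triangulations. Each has a vertex of degree four, namely an edge midpoint. If both had constant degree, both would be octahedra. So Theorem 5.2(a) applies. □
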